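\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A single comparison identifies the global optimum\\ of a class of quartic minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the quartic minimization problem on the unit sphere that arises from discretized non-rotating Bose--Einstein condensates. Huang, Yang and Yang proved that the associated nonlinear eigenvalue problem has exactly one nonnegative eigenvector, and that up to sign this vector is the only global minimizer and the only eigenvector of the smallest eigenvalue. We derive all of this from one comparison lemma whose proof has a single line of computation. The argument needs no prior positivity result, no Perron--Frobenius theorem, no convex reformulation and no ground state representation. As an application, we prove convergence to the global optimum of the exact and inexact alternating direction method of multipliers (ADMM) together, under weaker hypotheses than the original ones.
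\end{abstract}

\section{Introduction}
The subject of this paper is the spherically constrained quartic problem
\begin{equation}\label{equ:problem}
\left\{
\begin{array}{l}
\displaystyle\min_{x\in\mathbb R^n}\quad f(x):=\frac{\alpha}{2}\sum_{i=1}^n x_i^4+x^TBx\\[2mm]
\text{s.t.}\quad \|x\|=1,
\end{array}
\right.
\end{equation}
with $\alpha>0$ and $B$ a symmetric irreducible $M$-matrix. Finite difference models for the ground state of a non-rotating Bose--Einstein condensate (BEC) have this form \cite{BC}. The stationary points of \eqref{equ:problem} solve a nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv). The main theorem of Huang et al.\ \cite[Theorem~3.15]{HYY} says that a stationary point is globally optimal exactly when it is nonnegative or nonpositive. It rests on \cite[Lemma~3.7]{HYY}: the nonnegative eigenvector exists, is unique and is positive, and its eigenvalue is the smallest one and is geometrically simple.

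Several approaches to results of this kind are available. For the continuous model, convexity in the density is the standard tool; see Lieb et al.\ \cite{LSY} and Canc\`es et al.\ \cite{CCM}. Choi et al.\ \cite{CKM} treated the discrete equation for a prescribed eigenvalue and no norm constraint. Huang et al.\ \cite{HYY} first prove positivity, then compare eigenvectors at an extremal ratio of their entries three times, and need two further arguments for vectors with mixed signs. Chen et al.\ \cite[Section~3]{CLLZ} combine convexity in the density with the Perron--Frobenius theorem. Hauck et al.\ \cite{HLP} use inverse positivity of $M$-matrices and a discrete Picone inequality; see also the account in \cite{LZZ}. The shortest earlier route that we know writes the energy gap as a sum of squares. It joins an identity of Zhang et al.\ \cite[Theorem~2.1]{ZMWY} to the discrete ground state representation \cite{FSW}, a tool recently applied to coupled condensates by Li and Zhang \cite[Lemma~5.4]{LZ}.

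In these proofs, the absence of zero entries in a nonnegative eigenvector $x$ is an auxiliary fact. Our observation is that the usual proof of this fact gives the entire theorem once it is applied to $x-sy$ in place of $x$. Here $y$ is a second eigenvector, and $s$ is the scalar of least modulus that produces a zero entry. Subtracting a multiple of one eigenvector from another to create a zero is a classical device of Perron--Frobenius theory \cite{CPZ,HJ}, and the use of equal norms to control the cubic term is taken from \cite{HYY}. What we add is a choice of hypothesis and of $s$ for which one comparison suffices. Allowing $s=0$ removes the positivity step, and comparing with $y$ instead of $|y|$ removes the analysis of signs.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:nepv} contains the complete proof of the main theorem, followed by a comparison with earlier proofs. Section~\ref{sec:alg} applies the theorem to ADMM, and Section~\ref{sec:end} concludes.

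\section{Preliminary}\label{sec:pre}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors, the absolute value $|x|$ and the power $x^3$ are taken entrywise. The extreme eigenvalues of a symmetric matrix $B=(b_{ij})$ are $\lambda_{\min}(B)$ and $\lambda_{\max}(B)$.

\begin{definition}[Irreducibility]
A matrix $B\in\mathbb R^{n\times n}$ is irreducible if $I=[n]$ is the only nonempty set $I\subseteq[n]$ with $b_{ij}=0$ for all $i\in I$ and $j\notin I$.
\end{definition}

\begin{definition}[Symmetric $M$-matrix]
A symmetric matrix $B$ is an $M$-matrix if it is positive semidefinite and $b_{ij}\le0$ for $i\ne j$.
\end{definition}

\section{The nonlinear eigenvalue problem and the global optimum}\label{sec:nepv}
By the Lagrange multiplier rule, each minimizer of \eqref{equ:problem} solves the NEPv
\begin{equation}\label{equ:nepv}
\alpha x^3+Bx=\lambda x,\qquad \|x\|=1,
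\end{equation}
for some $\lambda\in\mathbb R$. We call a solution $(\lambda,x)$ an eigenpair, so that the eigenvectors are the stationary points of \eqref{equ:problem}. Multiplying by $x^T$ gives
\begin{equation}\label{equ:value}
\lambda=f(x)+\frac\alpha2\sum_{i=1}^n x_i^4 .
\end{equation}
This section needs only the following hypothesis, which is weaker than that of the introduction.

\begin{assumption}\label{ass}
$\alpha\ge0$, and $B$ is symmetric and irreducible with $b_{ij}\le0$ for $i\neq j$.
\end{assumption}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, let $(\lambda,x)$ and $(\mu,y)$ be eigenpairs with $x\ge0$ and $\mu\le\lambda$. Then $y=\pm x$ and $x>0$.
\end{lemma}

\begin{proof}
Take $s\in\mathbb R$ of least modulus such that $z=x-sy$ has a zero entry. (So $s=0$ if $x$ has a zero entry; otherwise $s$ is a ratio $x_i/y_i$, $y_i\ne0$, of least modulus.) Then $|sy|\le x$. Hence $z\ge0$, and $|s|\le1$ because $\|x\|=\|y\|=1$.

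Let $I=\{i: z_i=0\}$. For $i\in I$ we have $x_i=sy_i$, so $x_i^2\le y_i^2$, and \eqref{equ:nepv} gives
\begin{equation}\label{equ:key}
\sum_{j\notin I}b_{ij}z_j=(Bx)_i-s(By)_i
=x_i\bigl[(\lambda-\mu)+\alpha(y_i^2-x_i^2)\bigr]\ge0 .
\end{equation}
In the sum $b_{ij}\le0<z_j$, so $b_{ij}=0$ for all $i\in I$ and $j\notin I$. By irreducibility $I=[n]$, that is, $x=sy$. Thus $s=\pm1$, and since $s\ne0$, the vector $x$ has no zero entry.
\end{proof}

The next theorem contains both Lemma~3.7 and Theorem~3.15 of \cite{HYY}.

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass}, there is an eigenpair $(\lambda_0,x^*)$ with $x^*>0$ and the following properties.
\begin{enumerate}
\item The only nonnegative eigenvector is $x^*$.
\item The global minimizers of \eqref{equ:problem} are exactly $x^*$ and $-x^*$.
\item Every eigenpair $(\mu,y)$ with $y\neq\pm x^*$ has $\mu>\lambda_0$.
\end{enumerate}
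In particular, a stationary point is a global minimizer if and only if it is nonnegative or nonpositive, and $x^*$ is the only global minimizer under the extra constraint $x\ge0$. If $\alpha>0$ and $B$ is an $M$-matrix, then $\lambda_0>0$.
\end{theorem}

\begin{proof}
Two nonnegative eigenvectors coincide: label them so that $\mu\le\lambda$ and apply Lemma~\ref{lem}.

Let $y$ be any global minimizer; there is one by compactness. Since $b_{ij}\le0$ for $i\neq j$, we have $f(|y|)\le f(y)$, so $|y|$ is a global minimizer too. Both are eigenvectors, and their eigenvalues agree by \eqref{equ:value}. Thus $|y|$ is the unique nonnegative eigenvector, which we call $x^*$, and Lemma~\ref{lem} gives $y=\pm x^*$ and $x^*>0$. As $f$ is even, this proves 1 and 2. Property~3 is Lemma~\ref{lem} with $x=x^*$, and the sign of $\lambda_0$ is read off from \eqref{equ:value}.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
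The proof in \cite{HYY} establishes positivity on its own. It then runs the ratio comparison for two positive eigenvectors, again for the minimality of $\lambda_0$, and again for the case of equality. Mixed signs are handled by first proving $\alpha|y|^3+B|y|\le\mu|y|$ and later recovering $y$ from $|y|$. Lemma~\ref{lem} replaces these six steps and uses irreducibility once instead of three times. The passage from a minimizer $y$ to $|y|$, with the same eigenvalue, is retained from \cite{HYY}.

The sum-of-squares proof also needs a nonnegative minimizer $x$, and it needs $x>0$, whose elementary proof is \eqref{equ:key} with $s=0$. It then completes the square in the quartic term and derives the ground state representation, to obtain for $\|y\|=1$
\[
f(y)-f(x)=\sum_{i<j}(-b_{ij})x_ix_j\Bigl(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Bigr)^2+\frac\alpha2\sum_i(y_i^2-x_i^2)^2 .
\]
Irreducibility is used a second time in the case of equality. Property~3 requires a further argument, since by \eqref{equ:value} an ordering of energies is not by itself an ordering of eigenvalues. The proof above has only the first two of these steps, with general $s$ in the second.
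\end{remark}

\begin{remark}[Complex vectors]
The proof also covers the complex version in \cite[Remark~3.8]{HYY}. There $B$ is still real, $f(y)=\frac\alpha2\sum_i|y_i|^4+y^HBy$, and the NEPv reads $\alpha|y_i|^2y_i+(By)_i=\mu y_i$. Choose $s\in\mathbb C$ by the same rule. From $|sy_j|\le x_j$ we get $\operatorname{Re}z_j>0$ whenever $z_j\ne0$. Taking real parts in \eqref{equ:key}, with $|y_i|^2$ in place of $y_i^2$, again gives $x=sy$. Since $f(|y|)\le f(y)$ still holds, Theorem~\ref{thm:global} follows with $\pm x^*$ replaced by the unimodular multiples of $x^*$.
\end{remark}

\section{Convergence of ADMM to the global optimum}\label{sec:alg}
By Theorem~\ref{thm:global}, a bounded sequence converges to $x^*$ as soon as its cluster points are nonnegative eigenvectors. We verify this for the ADMM of \cite{HYY}. In this section $\alpha>0$ and $B$ is a symmetric irreducible $M$-matrix, so $f$ is convex on $\mathbb R^n$, with $\nabla f(y)=2\alpha y^3+2By$.

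Let $\mathcal S=\{x: x\ge0,\ \|x\|=1\}$. For $x\in\mathcal S$, the splitting $x=y$ has the augmented Lagrangian
\[
\mathcal L_\rho(x,y,w)=f(y)+w^T(x-y)+\frac\rho2\|x-y\|^2 .
\]
Given tolerances $\epsilon_k\ge0$, the method chooses $x^{k+1}$, $y^{k+1}$ and $w^{k+1}$ in turn so that
\begin{equation}\label{equ:admm}
\begin{aligned}
&x^{k+1}\in\operatorname*{arg\,min}_{x\in\mathcal S}\|x-(y^k-w^k/\rho)\|,\\
&\|\nabla f(y^{k+1})-w^k-\rho(x^{k+1}-y^{k+1})\|\le\epsilon_k,\\
&w^{k+1}=w^k+\rho(x^{k+1}-y^{k+1}).
\end{aligned}
\end{equation}
Exact ADMM is the case $\epsilon_k=0$.

\begin{theorem}\label{thm:admm}
Let $D>1$, and let $L$ be a Lipschitz constant of $\nabla f$ on $\{y:\|y\|\le D\}$. Suppose that $\sum_k\epsilon_k^2<\infty$ and
\begin{equation}\label{equ:rho}
\rho>\max\Bigl\{\frac{2\alpha D^3+2D(\lambda_{\max}(B)-\lambda_{\min}(B))}{D-1},\ \sqrt2\,L\Bigr\}.
\end{equation}
Then $(x^k,y^k,w^k)\to(x^*,x^*,\nabla f(x^*))$ for every initial point $(y^0,w^0)$.
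\end{theorem}

\begin{proof}
Put $e^k=\nabla f(y^k)-w^k$ and $\delta_k=\|e^k\|+\|e^{k+1}\|$. By \eqref{equ:admm}, $\|e^{k+1}\|\le\epsilon_k$, so $\sum_k\delta_k^2<\infty$, and
\begin{equation}\label{equ:rec}
\nabla f(y^{k+1})-\nabla f(y^k)=\rho(x^{k+1}-y^{k+1})+e^{k+1}-e^k .
\end{equation}

\textbf{1.} We show that $r_k:=\|y^k\|\le D$ for all large $k$. From \eqref{equ:rec},
\begin{equation}\label{equ:p}
p_k:=(y^{k+1})^T\bigl(\nabla f(y^{k+1})-\nabla f(y^k)\bigr)\le r_{k+1}(\rho+\delta_k-\rho r_{k+1}).
\end{equation}
Let $g(y)=y^T\nabla f(y)-f(y)=\frac{3\alpha}2\sum_iy_i^4+y^TBy\ge0$. The convexity inequality $f(y^{k+1})\ge f(y^k)+\nabla f(y^k)^T(y^{k+1}-y^k)$ rearranges to $g(y^{k+1})-g(y^k)\le p_k$. If $r_k>D$ for all large $k$, then eventually $p_k\le-\rho(D-1)/2$, which contradicts $g\ge0$. So $r_k\le D$ infinitely often.

Whenever $r_k\le D$, we have $p_k\ge r_{k+1}\bigl(2\lambda_{\min}(B)r_{k+1}-2\alpha D^3-2D\lambda_{\max}(B)\bigr)$. With \eqref{equ:p} this gives
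\[
(\rho+2\lambda_{\min}(B))\,r_{k+1}\le\rho+\delta_k+2\alpha D^3+2D\lambda_{\max}(B).
\]
For large $k$ the right side is at most $(\rho+2\lambda_{\min}(B))D$, by \eqref{equ:rho}. Then $r_{k+1}\le D$, and the claim follows by induction. In particular, all three sequences are bounded.

\textbf{2.} Let $d_k=\|y^{k+1}-y^k\|$, with $k$ large. By \eqref{equ:rec}, $\rho\|x^{k+1}-y^{k+1}\|\le Ld_k+\delta_k$. The $x$-step does not increase $\mathcal L_\rho$. The $y$-step lowers it by at least $\frac\rho2d_k^2-\delta_kd_k$, because $\mathcal L_\rho(x^{k+1},\cdot,w^k)$ is $\rho$-strongly convex with gradient $e^{k+1}$ at $y^{k+1}$. The $w$-step raises it by $\rho\|x^{k+1}-y^{k+1}\|^2$. The net decrease is therefore at least
\[
\frac\rho2d_k^2-\delta_kd_k-\frac{(Ld_k+\delta_k)^2}{\rho}\ge c\,d_k^2-C\delta_k^2
\]
for constants $c,C>0$, by $\rho^2>2L^2$ and Young's inequality. Since $\mathcal L_\rho$ is bounded along the iterates, summation gives $\sum_kd_k^2<\infty$. Hence $d_k\to0$ and $x^k-y^k\to0$.

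\textbf{3.} Suppose that $y^k\to x$ along a subsequence. Along it, $x^{k+1}\to x$ and $w^k\to\nabla f(x)$. Passing to the limit in the $x$-step shows that $x$ is a point of $\mathcal S$ nearest to $v=x-\nabla f(x)/\rho$. We have $6\alpha+2b_{ii}\le L$, because the left side is $\partial_i^2f$ at the $i$th coordinate vector. Therefore
\[
\rho v_i=(\rho-2\alpha x_i^2-2b_{ii})x_i-2\sum_{j\ne i}b_{ij}x_j\ge(\rho-L)x_i ,
\]
so $v\ge0$ and $v\ne0$. The unique point of the whole sphere nearest to $v$ is $v/\|v\|$, and it lies in $\mathcal S$. Thus $x=v/\|v\|$, that is, $\nabla f(x)=\rho(1-\|v\|)x$. So $x$ is a nonnegative eigenvector, and $x=x^*$ by Theorem~\ref{thm:global}. It follows that $y^k\to x^*$, and then $x^k\to x^*$ and $w^k\to\nabla f(x^*)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:admm} implies Theorems~4.5 and~4.6 of \cite{HYY}. Besides the first bound in \eqref{equ:rho}, those results assume $\rho>2(L+1)$, two further bounds on $\rho$ of which one depends on $w^0$, and nonincreasing summable tolerances. The invariant ball in step~1 comes from \cite[Lemma~4.1]{HYY}, and step~2 is the descent argument of Wang et al.\ \cite{WYZ}. The function $g$ removes the dependence on the initial point. The inequality $v\ge0$ removes the projection formula and the case analysis used in \cite{HYY}.
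\end{remark}

\section{Concluding remarks}\label{sec:end}
Positivity, uniqueness and global optimality of the nonnegative eigenvector, together with minimality and simplicity of its eigenvalue, have been obtained from the single inequality \eqref{equ:key}. The only outside facts in that proof are the existence of a minimum on a compact set and the Lagrange multiplier rule. The sign condition on $B$ is essential to the argument, which therefore does not apply to rotating BEC, where the off-diagonal entries are complex.

\end{document}
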